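# An elementary proof that the local minimum distribution of matrix product states is gauge invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu, Liu, Zhang and Xiang showed that the distribution of energies reached by optimizing a random matrix product state (MPS) does not depend on the position of its orthogonality center. Their proof computes all moments of the state by Weingarten calculus and then matches local minima across the singular variety of MPS. We give a proof that needs neither step. The center and its neighbor form a square random matrix with the same law as its adjoint, and taking the adjoint moves the center. The natural gradient flow yields a closed equation for the state, so the final energy is a function of the initial state alone. We also show that almost no trajectory loses rank in finite time, which removes the need to continue the flow through singular points.

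*Introduction.—*A variational ansatz is useful only if an optimizer can find its low-energy states. For many shallow quantum circuits, poor local minima stand in the way [1]. MPS are also circuit outputs [2], yet the density matrix renormalization group [3] and the time-dependent variational principle (TDVP) [4] usually succeed from a random start.

Zhang *et al.* [5] trace this difference to the freedom to move the orthogonality center. Their main result, Theorem 2 below, says that such a move preserves the local minimum distribution for every Hamiltonian. It rests on Theorem 1, which says the same of the random initial state. They obtain Theorem 1 from the Weingarten formula at every order and a commutation relation in the group algebra of the symmetric group. For Theorem 2 they pass to the quotient by the gauge group, extend the flow to singular points by a differential inclusion, and compare the sets of local minima. We know of no other proof.

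In this work we derive Theorem 1 from one polar decomposition, and Theorem 2 from uniqueness for ordinary differential equations. No moment is computed and no local minimum is examined. The tools are known. The adjoint argument is the one Ipsen and Kieburg used to reorder products of random matrices [6, Sec. III B]. The tangent projector comes from Refs. [7, 8], and the link between natural gradient and TDVP, also used in Ref. [5], is standard [4, 9]. We prove what we need of each.

*Basic setup.—*We use the homogeneous mixed canonical form, for which the theorems of Ref. [5] are formulated. Fix $d\ge2$, $D\ge1$ and $n\ge2$, and put $m=Dd$. Contracting a chain $A=(A_1,\dots,A_n)$ of $D\times d\times D$ tensors gives a vector

$$\psi=\Psi(A)\in\mathbb C^D\otimes(\mathbb C^d)^{\otimes n}\otimes\mathbb C^D .$$

The two outer legs are physical: in the circuit, each consists of $\log_d D$ boundary qudits. Site $k$ means tensor $k$, and bond $k$ joins sites $k$ and $k+1$.

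The representations with center $i$ form a compact manifold $\mathcal A^{[i]}$, defined by three conditions:

- For $k<i$, the $m\times D$ matrix $A_k$ has orthonormal columns.
- The center $A_i$ has unit Frobenius norm.
- For $k>i$, the $D\times m$ matrix $A_k$ has orthonormal rows.

Then $\|\psi\|=1$, and we write $\rho=|\psi\rangle\langle\psi|$. The energy for a Hamiltonian $H$ is $\mathcal E(A)=\langle\psi|H|\psi\rangle$.

In a random sequential circuit, the center is one column of a Haar unitary and every other tensor consists of $D$ columns of one. The tensors are therefore independent, and each is uniform on its constraint set. We call this ensemble $\mathbb A^{[i]}$ and the resulting law of $\psi$ the MPS ensemble $\mathbb V^{[i]}$. The symbol $\sim$ denotes equality in law.

*Ensemble equivalence.—*Moving the center by one site involves only two tensors, so it is enough to study their product.

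**Theorem 1.** *For any two sites $i$ and $j$, $\mathbb V^{[i]}=\mathbb V^{[j]}$.*

*Proof.—*It suffices to take $j=i+1$. Draw $A$ from $\mathbb A^{[i]}$, and write $A_i$ as an $m\times D$ matrix $C$ and $A_{i+1}$ as a $D\times m$ matrix $R$. The state depends on this pair only through the square matrix $X=CR$.

For fixed $m\times m$ unitaries $U,V$ we have $(UC,RV)\sim(C,R)$. Hence $X\sim UXV$ and $X^\dagger\sim UX^\dagger V$. This remains true when $U,V$ are Haar unitaries independent of each other and of $X$.

The polar decomposition $X=W|X|$, with $W$ unitary, gives $X^\dagger=W^\dagger XW^\dagger$. Conditionally on $X$, the Haar unitaries absorb the two factors $W^\dagger$. Therefore

$$CR=X\sim UXV\sim UX^\dagger V\sim X^\dagger=R^\dagger C^\dagger. \tag{1}$$

Here $R^\dagger$ is a uniform $m\times D$ isometry, and $C^\dagger$ is an independent uniform $D\times m$ matrix of unit norm. This is the law of $(A_i,A_{i+1})$ in $\mathbb A^{[i+1]}$. The other tensors are independent of the pair and have the same law in both ensembles. ∎

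Let $\sigma(\rho)$ be the minimum, over the $n-1$ bonds, of the $D$th largest Schmidt coefficient. We call $A$ and $\rho$ *full rank* if $\sigma>0$. In $\mathbb A^{[k]}$, the Schmidt coefficients at bond $k$ are the singular values of the $m\times D$ center, which are almost surely nonzero. By Theorem 1, the state is almost surely full rank in every ensemble.

*Invariance of local minimum distribution.—*Give the tensors and the Hilbert space the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$, with adjoint $\top$. On the tangent space of $\mathcal A^{[i]}$ at $A$, define $J=(1-\rho)\,\mathrm d\Psi$. The quantum Fisher information matrix is $\mathcal I=J^\top J$. Since $\langle\psi|\mathrm d\Psi\rangle$ is imaginary, $\nabla\mathcal E=2J^\top H\psi$. The natural gradient flow is

$$\dot A=-\mathcal I^{+}\nabla\mathcal E, \tag{2}$$

where $+$ denotes the pseudo-inverse.

The local minimum distribution $\mathcal P_{\mathcal E}(E;\mathbb A^{[i]})$ is the probability that this flow, started from $\mathbb A^{[i]}$, ends at a local minimum of energy at most $E$. Reference [5] makes this definition under the standing assumption that almost every trajectory ends at a local minimum, or alternatively admits all stationary end points (Sec. II E of its Supplemental Material). In either case,

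$$\mathcal P_{\mathcal E}(E;\mathbb A^{[i]})=\Pr\Big[\lim_{t\to\infty}\mathcal E(A(t))\le E\Big]. \tag{3}$$

This identification is our only use of that convention. The statements below about the right-hand side are unconditional.

For $1\le k<n$, let $p_k$ and $q_k$ project onto the supports of the reduced states to the left and right of bond $k$, each extended by the identity on the other side. Set $p_0=q_n=1$ and $p_n=0$, and define

$$P(\rho)=\sum_{k=1}^n(p_{k-1}-p_k)\,q_k. \tag{4}$$

**Lemma.** *On the full-rank part of any $\mathcal A^{[i]}$, the flow (2) is smooth and its state obeys*

$$\dot\rho=-2(P-\rho)H\rho-2\rho H(P-\rho). \tag{5}$$

*The right-hand side does not involve $i$, and it extends smoothly to all Hermitian matrices near any full-rank $\rho$.*

*Proof.—*We first find the range of $J$. Across bond $k$, the state is the product of a matrix with $D$ columns and a matrix with $D$ rows. At full rank, these columns and rows span the left and right supports. Replacing $A_k$ by an arbitrary tensor therefore produces exactly the range of $p_{k-1}q_k$. By the product rule, unconstrained variations of $A$ produce the complex subspace

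$$\mathcal T=\sum_k\operatorname{ran}(p_{k-1}q_k),$$

which contains $\psi$.

The canonical constraints lose only the norm. Given any variation $A+sB$, sweep from the left to site $i$, replacing each current matrix $M$ by $M(M^\dagger M)^{-1/2}$ and absorbing $(M^\dagger M)^{1/2}$ into the next tensor. Do the same from the right and normalize the center. All these factors equal $1$ at $s=0$. For small $s$ we obtain a smooth curve in $\mathcal A^{[i]}$ through $A$ whose state is a multiple of $\Psi(A+sB)$. Thus $\operatorname{ran}J=(1-\rho)\mathcal T$.

Next, $P$ is the orthogonal projector onto $\mathcal T$. The $p_k$ decrease with $k$, and $q_k$ commutes with $p_{k-1}$ and $p_k$. So the terms of (4) are mutually orthogonal projectors with ranges in $\mathcal T$. These ranges span $\mathcal T$, because the $q_k$ increase with $k$ and hence

$$\sum_{l\ge k}(p_{l-1}-p_l)\,q_l\,q_k=p_{k-1}q_k .$$

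For any real-linear map $J$, the operator $J(J^\top J)^+J^\top$ is the orthogonal projector onto its range. Here that projector is $P-\rho$. Equation (2) therefore gives $(1-\rho)\dot\psi=-2(P-\rho)H\psi$, which implies (5).

Finally, $p_k$ and $q_k$ are the spectral projectors for the $D$ largest eigenvalues of the reduced states. A gap separates these eigenvalues from the rest, so $P$ extends smoothly. The rank of $J$, which equals $2\operatorname{Tr}(P-\rho)$, is then locally constant, so $\mathcal I^+$ is smooth. ∎

Let $\tau$ be the lifetime of the flow in the full-rank set. The sets $\{\sigma\ge\varepsilon\}$ are compact, so a finite $\tau$ forces $\sigma\to0$ as $t\uparrow\tau$.

Take two full-rank representations of the same state, with any centers. By uniqueness for (5), their states agree while both flows exist. Their lifetimes then agree too, since $\sigma$ is a continuous function of the state. Thus *$\tau$ and the trajectory $\rho(t)$ depend only on $\rho(0)$.*

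Reference [5] continues a trajectory past $\tau$ by a rule that refers only to its states. Any such rule preserves the conclusion just reached. In fact none is needed, since Proposition S1 below shows that $\tau=\infty$ almost surely.

**Theorem 2.** *For any Hamiltonian, any $E$, and any two sites $i$ and $j$,*

$$\mathcal P_{\mathcal E}(E;\mathbb A^{[i]})=\mathcal P_{\mathcal E}(E;\mathbb A^{[j]}).$$

*Proof.—*The energy $\operatorname{Tr}H\rho(t)$ is bounded and nonincreasing along (2), so it converges. Its limit is a function $e(\rho(0))$ that does not involve the center. This function is measurable because solutions of (5) depend continuously on their initial values. By (3), $\mathcal P_{\mathcal E}(E;\mathbb A^{[i]})$ is the probability of the event $\{e\le E\}$ under $\mathbb V^{[i]}$. By Theorem 1, this does not depend on $i$. ∎

The limit point may be rank deficient, since the proof never looks at it. The parametrization enters only through the range of $J$, so the proof also applies when the Haar-initialized gates themselves are optimized. It likewise applies to their Pauli angles away from coordinate singularities, which Ref. [5] also sets aside.

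*Good local minima in MPS.—*The basic application in Ref. [5] is a Hamiltonian acting on a single site $k$. Then $H\psi\in\operatorname{ran}(p_{k-1}q_k)\subset\mathcal T$, so (5) is solved by $\psi(t)\propto e^{-2tH}\psi(0)$, which stays full rank. Placing the center at $k$ shows that $\psi(0)$ almost surely overlaps the ground space. For every choice of center, the energy therefore converges almost surely to the ground energy. The extensions to multi-site terms in Ref. [5] rest on parameter counting and further conditions. They are not stated there as theorems, and we make no claim about them.

*Discussion.—*Both theorems come from the symmetry (1). The argument gives slightly more than Theorem 2: the law of the entire training trajectory $\rho(t)$ is independent of the center.

It also explains why the homogeneous form matters. Suppose the two-site matrix had shape $m\times m'$, with $m,m'\ge D\ge2$. By Lubkin's formula [10], the mean purity at that bond would be $(m+D)/(mD+1)$ for one center and $(m'+D)/(m'D+1)$ for the other. These agree only if $m=m'$. This is consistent with the gauge dependence that Leontica and Green observed in chains whose bond dimensions taper at the ends [11]. On a tree, the proof of Theorem 1 moves the center across any edge whose two tensors have equally many entries.

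# Supplemental Material

## I. Almost no trajectory loses rank in finite time

Reference [5] asserts without proof that the flow has a unique continuation through rank-deficient states. We show that the question arises with probability zero. A trajectory that loses rank must expand volume too quickly for a space of finite volume.

Averaging arguments of this kind are familiar from Bohmian mechanics [12]. The flow (S1) below is TDVP in the gauge of Ref. [4], and the weight $w$ is the Fubini–Study density found in Ref. [11]. No result of these papers is assumed.

**Proposition S1.** *For every $H$ and every $i$, $\tau=\infty$ almost surely under $\mathbb A^{[i]}$.*

**Proof.** Since $\tau$ depends only on the initial state, Theorem 1 lets us take $i=n$. Regard $A_n$ as a single unit column, so that every $A_k$ is an isometry. The law $\mu$ of $A$ is the normalized Riemannian volume of $\mathcal A^{[n]}$.

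*An explicit flow.* For $k<n$, write $\psi$ across bond $k$ as a matrix $L_kR_k$, where the isometry $L_k$ is the contraction of $A_1,\dots,A_k$. The eigenvalues of $\Gamma_k=R_kR_k^\dagger$ are the squared Schmidt coefficients. Set $\Gamma_n=1$.

Let $V_k(B)$ be the vector obtained by replacing $A_k$ with $B$. The linear map $V_k$ does not depend on $A_k$, and $V_k^\dagger V_k(B)=B\Gamma_k$. On the full-rank set, put

$$h_k=(V_k^\dagger V_k)^{-1}V_k^\dagger HV_k,\qquad Q_k=1-A_kA_k^\dagger,$$

and consider the smooth flow

$$\dot A_k=v_k:=-2Q_k\,h_k(A_k). \tag{S1}$$

It preserves the constraints because $A_k^\dagger v_k=0$. Left multiplication by $Q_k$ commutes with $V_k^\dagger V_k$. Hence $\Pi_k=V_kQ_k(V_k^\dagger V_k)^{-1}V_k^\dagger$ is the orthogonal projector onto $\{V_k(B):A_k^\dagger B=0\}$. It equals $(p_{k-1}-p_k)q_k$ for $k<n$ and $p_{n-1}-\rho$ for $k=n$. Consequently

$$\dot\psi=-2\sum_k\Pi_kH\psi=-2(P-\rho)H\psi. \tag{S2}$$

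The state obeys (5), so by the argument following the Lemma this flow also has lifetime $\tau$.

*Its divergence.* The tangent space of the $k$th factor is the orthogonal sum of $\{A_k\Omega:\Omega^\dagger=-\Omega\}$ and $\{\delta:A_k^\dagger\delta=0\}$. The derivative of $v_k$ along a tangent vector $\delta$ of this factor is

$$2(\delta A_k^\dagger+A_k\delta^\dagger)\,h_k(A_k)-2Q_k\,h_k(\delta).$$

On the first subspace, the first term vanishes and the second is orthogonal to that subspace. These directions contribute nothing to the divergence.

Compressed to the second subspace, the derivative is the complex-linear map $\delta\mapsto2\delta A_k^\dagger h_k(A_k)-2Q_kh_k(\delta)$. Its real trace is

$$4(\operatorname{rank}Q_k)\operatorname{Re}a_k-4\operatorname{Tr}(\Pi_kH),\qquad a_k:=\operatorname{Tr}[A_k^\dagger h_k(A_k)].$$

Since $a_n=\mathcal E$, we obtain

$$\operatorname{div}v=4(m-D)\sum_{k<n}\operatorname{Re}a_k+O(1), \tag{S3}$$

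where $O(1)$ is bounded in terms of $n,d,D$ and $\|H\|$ alone.

For $k<n$, the relations $A_l^\dagger\dot A_l=0$ give $L_k^\dagger\dot L_k=0$, so $\dot R_k=L_k^\dagger\dot\psi$. The vector $\phi_k=L_k\Gamma_k^{-1}R_k=V_k(A_k\Gamma_k^{-1})$ lies in $\mathcal T$. It satisfies $\langle\phi_k|\psi\rangle=D$ and $\langle\phi_k|H|\psi\rangle=a_k$. By (S2),

$$\frac{\mathrm d}{\mathrm dt}\log\det\Gamma_k=2\operatorname{Re}\langle\phi_k|\dot\psi\rangle=-4\operatorname{Re}a_k+4D\mathcal E .$$

With $w=\prod_{k<n}(\det\Gamma_k)^{m-D}$, Eq. (S3) becomes

$$\operatorname{div}v=-\frac{\mathrm d}{\mathrm dt}\log w+O(1). \tag{S4}$$

*The volume bound.* Let $g_t(A)$ be the Jacobian determinant of the time-$t$ map on the open set $\{\tau>t\}$. Liouville's formula and (S4) give, for a constant $c$,

$$g_t=\exp\int_0^t\operatorname{div}v\;\mathrm ds\ \ge\ e^{-ct}\,\frac{w(0)}{w(t)}. \tag{S5}$$

The time-$t$ map is injective and $\mu$ has total mass one, so $\int_{\tau>t}g_t\,\mathrm d\mu\le1$. By Tonelli's theorem, for every $T>0$,

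$$\int\mathrm d\mu\int_0^{\min(\tau,T)}g_t\,\mathrm dt\le T. \tag{S6}$$

Suppose $\tau\le T$. Singular values are 1-Lipschitz, $\|\dot\psi\|\le2\|H\|$, and $\sigma\to0$ as $t\uparrow\tau$. Hence $\sigma(t)\le2\|H\|(\tau-t)$. All eigenvalues of the $\Gamma_k$ are at most $1$ and $m-D\ge1$, so

$$w(t)\le\sigma(t)^2\le4\|H\|^2(\tau-t)^2 .$$

By (S5), the inner integral in (S6) is then infinite. Thus $\mu(\tau\le T)=0$ for every $T$. ∎

## II. The sets of local minima do depend on the center

The proof in Ref. [5] uses the assertion that the set of states represented by local minima in $\mathcal A^{[i]}$ is the same for all $i$. Low-rank parametrizations can create local minima at singular points [13], and the following example shows that the assertion fails as an identity of sets. Our proof of Theorem 2 does not use it.

Take $n=d=D=2$, so that states are $4\times4$ matrices $X$ of rank at most two. Let $H$ be diagonal in the basis $|a,b\rangle$, with entry $0$ at $(1,1)$, entry $-1$ at $(a,4)$ for $a\ge2$, and entry $+1$ elsewhere. The state $|1,1\rangle$ has energy zero.

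With the center at site 1, represent it as $CR$ with $R=(1_2\;\,0)$. For every nearby representation, the fourth column of $X$ is a combination of the first two, with a coefficient vector of norm less than one. By the Cauchy–Schwarz inequality, $|X_{a4}|^2\le|X_{a1}|^2+|X_{a2}|^2$ for every $a$. Each row then contributes nonnegative energy, so this representation is a local minimum.

With the center at site 2, take any representation $LC'$ of the same state. The range of $L$ contains a unit vector $|u\rangle\perp|1\rangle$. Varying $C'$ alone produces $\cos s\,|1,1\rangle+\sin s\,|u,4\rangle$, whose energy is $-\sin^2s$. No representation of $|1,1\rangle$ with center 2 is a local minimum.
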